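\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The Number of Components Selected by Parallel Analysis:\\ Limit Law, Consistency Threshold and Exponential Overestimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horn's parallel analysis is the most widely recommended rule for choosing the number of components in factor analysis (FA) and principal component analysis (PCA). However, the distribution of the number it returns has not been determined. We determine its asymptotic behavior for Gaussian data when the dimension $p$ and the sample size are comparable, and the $r$ true components are above the phase transition but not pervasive. For fixed $r$, we obtain the limit law and show that parallel analysis is consistent if and only if the total strength of the components is of larger order than $p^{1/3}$. When $r\to\infty$ and the average strength is $\theta$, the selected number is
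$\max\{r,\min(e^{\pi r/\sqrt2},\,p/\theta^3)\}$
to first order on the logarithmic scale. In particular, $(\sqrt2/\pi)\log p$ components of bounded strength make parallel analysis select $p^{1-o(1)}$ components, although the true ones are separated from the noise. As a byproduct, we find the exact leading order of the largest deviation of the eigenvalue counting function of a real Wishart matrix on mesoscopic scales at the spectral edge.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Every application of FA or PCA starts from an estimate of the number of components. Jha and Barnett (2022) \cite{JB} argued that the uncertainty of this estimate should be reported, and proposed confidence intervals centered at a point estimate. This raises a prior question: how far from the truth are the point estimates in common use?

The standard recommendation is the \emph{parallel analysis} (PA) of Horn (1965) \cite{Horn}; see Zwick and Velicer (1986) \cite{ZV}. PA compares the $j^{th}$ eigenvalue of the sample correlation matrix with the typical $j^{th}$ eigenvalue for independent variables, and stops at the first $j$ for which the former is not larger. In this paper, we find the sampling behavior of this rule, with no margin or other modification added to it.

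\subsection{Existing results for parallel analysis}
Earlier work falls into three groups. The first concerns the reference values. Horn (1965) \cite{Horn} used means under Gaussian noise, Glorfeld (1995) \cite{Glor} used upper quantiles, and Buja and Eyuboglu (1992) \cite{BE} used permutations.

The second group observes that the reference values for $j\ge2$ ignore the components already found. Turner (1998) \cite{Turner} noted that true components depress the noise eigenvalues, and Green et al.\ (2012) \cite{Green} proposed a revised reference. Saccenti and Timmerman (2017) \cite{ST} reported an effect in the other direction: after a weak first component, false positives exceed the nominal rate. Jha and Barnett \cite{JB} discuss this observation and give a heuristic explanation. Our results quantify both effects.

The third group proves asymptotic guarantees. Dobriban (2020) \cite{Dob} showed that permutation PA selects components whose singular values stay a fixed distance above the noise edge, and none that stay a fixed distance below it. Dobriban and Owen (2019) \cite{DO} compare every eigenvalue with the edge. Hong, Sheng, and Dobriban \cite{HSD} proved consistency of a sign flip version with a fixed positive margin. Jha (2026) \cite{Jha} studies a rank-transformed version, aimed at heavy tails and at weak components hidden by strong ones. The guarantees in \cite{Dob,DO,HSD} do not describe what Horn's rule does with the noise eigenvalues that converge to the edge. All the errors that we find occur among these eigenvalues.

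\subsection{Other related works}
\begin{enumerate}
\item The phase transition for spiked eigenvalues is due to Baik, Ben Arous, and P\'ech\'e (2005) \cite{BBP}. Bloemendal et al.\ (2016) \cite{BKYY} showed that, with boundedly many spikes, the other sample eigenvalues stick to those of a null matrix. For correlation matrices, see \cite{BPZ,PY12} for the null edge and \cite{MJMY} for the spikes. Proposition \ref{prop} is a sticking result for correlation matrices that allows a growing number of spikes and identifies an additional shift.

\item The leading order of the largest deviation of an eigenvalue counting function is known for the circular unitary ensemble \cite{ABB}, the sine process \cite{HP}, unitary invariant ensembles \cite{CFLW}, and the bulk of Wigner matrices and $\beta$-ensembles \cite{BLZ}. At the edge, Charlier and Claeys (2021) \cite{CC} proved an upper bound for the complex Airy process. We need matching upper and lower bounds for the top $J$ eigenvalues of a real matrix, where $J$ may grow arbitrarily slowly. To our knowledge, that result is new.

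\item Our proof of it borrows three ideas. They are the change of measure of Johansson (1998) \cite{Joh}, the moment argument of Bourgade, Mody, and Pain (2022) \cite{BMP}, and the truncated second moment method of \cite{Ber,LP}. Bourgade, Lopatto, and Zeitouni (2025) \cite{BLZ} combine similar tools in the bulk. We add an entropy estimate, which makes the errors depend on $J$ and not on $p$.
\end{enumerate}

\subsection{Overview}
Let $T$ be the sum of the top $r$ population correlation eigenvalues minus $r$, and let $\theta=T/r$. Three effects decide whether PA passes step $j$.

First, the true components occupy the top $r$ places. The $j^{th}$ sample eigenvalue is therefore the $(j-r)^{th}$ noise eigenvalue, and it has a lead of $r$ places over its reference value. Second, a correlation matrix has trace $p$, so the noise eigenvalues move down by an amount of order $T/p$. At step $j$ this costs about $T(j/p)^{1/3}$ places. Third, the noise eigenvalues fluctuate, but very little. The largest loss over the first $j$ steps is only $(\sqrt2/\pi)\log j$ places.

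PA stops when the second or the third effect uses up the lead. We prove that, as $r\to\infty$, the selected number $\hat r$ satisfies
\[
\log \hat r=(1+o_P(1))\,\log\max\Big\{r,\ \min\big(e^{\pi r/\sqrt2},\ p/\theta^3\big)\Big\}.
\]
This holds for the mean and for every fixed quantile, so using the $95^{th}$ percentile does not change the exponent.

\emph{Organization of the paper}. Our contributions are: i) the limit law of PA for fixed $r$; ii) a necessary and sufficient condition for its consistency; iii) the law above for growing $r$; and iv) the sharp constant for the extreme fluctuations of Wishart eigenvalues near the edge. Section \ref{methods} gives the setting, Section \ref{theory} states the results, and Section \ref{disc} discusses their scope. The Appendix contains the proofs.

\section{Methods}\label{methods}

\subsection{Notations and Preliminaries}
We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. An event holds \emph{with overwhelming probability} if its complement has probability $O(p^{-D})$ for every $D$. We write $A\prec B$ if, for every $\ep>0$, $|A|\le p^{\ep}B$ with overwhelming probability. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The number of positive eigenvalues of a symmetric matrix is $n_+(\cdot)$.

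We observe $n+1$ independent vectors in $\mathbb R^p$ with a common distribution. The population correlation matrix $\Sigma$ has eigenvalues $t_1\ge\dots\ge t_p$. The sample correlation matrix $R$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Both $\Sigma$ and $r\ge1$ may depend on $p$. Fix $c_0>0$.
\begin{enumerate}[label=A.\arabic*]
\item\label{a1} (\emph{Normality}) The observations are Gaussian, and $\gamma=p/n\to\gamma_\infty\in(0,\infty)\setminus\{1\}$.
\item\label{a2} (\emph{Components}) $t_r\ge1+\sqrt\gamma+c_0$ and $c_0\le t_p\le t_{r+1}\le1$.
\item\label{a3} (\emph{Signal Strength}) $T=\sum_{k\le r}(t_k-1)\le p^{1-c_0}$.
\end{enumerate}
In an $r$-factor model, $\Sigma=\Lambda\Lambda^\top+\Psi$, where $\Lambda$ has $r$ columns and $\Psi$ is diagonal. Then $t_{r+1}\le1$ holds automatically, and $t_p\ge c_0$ holds if the uniquenesses are at least $c_0$. The spiked PCA model is a special case. So \ref{a2} asks that all $r$ components lie above the phase transition. The loadings may be sparse or dense.

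Put $\theta=T/r$, $a=(1-\sqrt\gamma)^2$, $b=(1+\sqrt\gamma)^2$, and
\begin{equation}\label{shift}
T_*=\sum_{k=1}^p\frac{\sqrt\gamma\,(t_k-1)}{t_k-1-\sqrt\gamma},\qquad s=\frac{bT_*}{p},\qquad \sigma=n^{-2/3}\gamma^{-1/6}b^{2/3}.
\end{equation}
Every term of $T_*$ is nonnegative. Since $\sum_{k>r}(1-t_k)=T$ and $r\lesssim T$, we have $T_*\asymp T$.

\subsection{Parallel analysis}
Let $q_j$ be the mean of $\lambda_j$ when $\Sigma=I$, or else its $(1-\alpha)$-quantile for a fixed $\alpha\in(0,1)$. The same choice is made for all $j$. PA returns
\[
\hat r=\max\{k\ge0:\ \lambda_j>q_j\text{ for all }j\le k\}.
\]
With $\hat N(x)=\#\{j:\lambda_j>x\}$, step $j$ is passed exactly when $\hat N(q_j)\ge j$.

\subsection{The white Wishart matrix}
Let $nW$ be a $p\times p$ Wishart matrix with $n$ degrees of freedom and identity covariance. Write $W=\sum_k\mu_kv_kv_k^\top$ with $\mu_1\ge\dots\ge\mu_p$. We take $V=(v_1,\dots,v_p)$ to be Haar distributed on $SO(p)$ and independent of the $\mu_k$. For $x>0$ let
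\[
N(x)=\#\{k:\mu_k>x\},\qquad m(x)=p\int_x^\infty\rho(y)\,dy,\qquad \rho(y)=\frac{\sqrt{((b-y)(y-a))_+}}{2\pi\gamma y}.
\]
As $\kappa\downarrow0$,
\begin{equation}\label{edge}
\rho(b-\kappa)\sim\frac{\kappa^{1/2}}{\pi\gamma^{3/4}b},\qquad m(b-\kappa)\sim\frac{2p\,\kappa^{3/2}}{3\pi\gamma^{3/4}b}.
\end{equation}
We use the following known results.
\begin{enumerate}[label=F.\arabic*]
\item\label{f1} (\cite{PY14}) $\sup_{x>0}|N(x)-m(x)|\prec1$, and $\mu_1\le b+1$ with overwhelming probability.
\item\label{f2} (\cite{J01,Sosh}) For fixed $k$, $((\mu_j-b)/\sigma)_{j\le k}$ converges in law to the top points $\chi_1>\dots>\chi_k$ of the real Airy point process. Each $\chi_j$ has a continuous law, and $\chi_1$ has the Tracy--Widom law $F_1$.
\item\label{f3} (\cite{BS}) If $\gamma_\infty<1$ and $f$ is a fixed function analytic near $[0,\infty)$, then $\sum_kf(\mu_k)-p\int f\rho=O_P(1)$.
\item\label{f4} (Hanson--Wright inequality on the sphere.) For a uniform unit vector $v$, a symmetric matrix $A$ and $u>0$, we have $|v^\top Av-p^{-1}\tr A|\le C(\|A\|_F\sqrt u+\|A\|u)/p$ with probability at least $1-2e^{-u}$.
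\item\label{f5} (The logarithmic Sobolev inequality on $SO(p)$ \cite{Meckes}, with \cite{AS}.) For smooth $F$ and $q\ge2$, $\|F(V)-\E F(V)\|_{L^q}\le C\sqrt{q/p}\,\big\|\,\|\nabla F(V)\|_F\big\|_{L^q}$.
\item\label{f6} (\cite[Corollary 10.3]{MJCFT}) Let $(A_{jk})_{j,k\le p}$ be symmetric $p\times p$ matrices with sum zero and norms at most $K$. Let $v=p^{-1}\|\sum_{j,k}A_{jk}^2\|$. For a uniform permutation $\pi$,
$\PP(\|\sum_jA_{j\pi(j)}\|\ge u)\le2p\exp\{-u^2/(12v+4\sqrt2Ku)\}$.
\end{enumerate}

\section{Theoretical results}\label{theory}
Assumptions \ref{a1}--\ref{a3} are in force throughout. We first state three results on eigenvalues, and then the two main theorems on PA.

\subsection{Noise eigenvalues of the sample correlation matrix}
Near the edge, the spectrum of $R$ consists of $r$ outliers and a white Wishart spectrum moved down by $s$.

\begin{proposition}\label{prop}
The matrices $R$ and $W$ can be coupled so that the following holds. For every sufficiently small $\ep>0$ there is a deterministic $e=o((T+p^{2\ep})/p)$ such that, with overwhelming probability,
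\[
r+N(x+s+e)\ \le\ \hat N(x)\ \le\ r+N(x+s-e)\qquad\text{for all }|x-b|\le p^{-\ep}.
\]
This also holds for $\Sigma=I$, with $r=T=s=0$.
\end{proposition}
\begin{proof} See Appendix \ref{appA}. \end{proof}

\subsection{Extreme fluctuations near the edge}
\begin{theorem}\label{extreme}
Fix $\delta>0$, and let $J\to\infty$ with $J\le p^{1-\delta}$. Then, in probability,
\[
\sup_{x:\,m(x)\le J}\frac{N(x)-m(x)}{\log J}\to\frac{\sqrt2}{\pi},\qquad
\inf_{x:\,m(x)\le J}\frac{N(x)-m(x)}{\log J}\to-\frac{\sqrt2}{\pi}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{appB}. \end{proof}

The reference values deviate much less than this. Let $u_j$ be the mean or the $(1-\alpha)$-quantile of $\chi_j$, according to the choice made for $q_j$.

\begin{lemma}\label{thresholds}
For fixed $j$, $(q_j-b)/\sigma\to u_j$. For $J$ as in Theorem \ref{extreme}, $\max_{j\le J}|m(q_j)-j|=o(\log J)$.
\end{lemma}
\begin{proof} See Appendix \ref{appC}. \end{proof}

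\subsection{A fixed number of components}
\begin{theorem}[Limit law and consistency]\label{fixed}
Let $r\ge1$ be fixed.
\begin{enumerate}[label=(\roman*)]
\item If $s/\sigma\to\tau\in[0,\infty)$, then $\hat r-r$ converges in law to
\[
K_{r,\tau}=\min\{j\ge1:\ \chi_j\le u_{r+j}+\tau\}-1 .
\]
This variable is almost surely finite, and $\PP(K_{r,\tau}\ge1)=1-F_1(u_{r+1}+\tau)>0$.
\item $\PP(\hat r=r)\to1$ if and only if $T/p^{1/3}\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{appC}. \end{proof}

\begin{remark}
The mean of $\chi_2$ is about $-3.26$ \cite{Born}, and the $5\%$ point of $F_1$ is about $-3.18$ \cite{J01}. So, for one component with $T=o(p^{1/3})$, Horn's original rule overestimates with limiting probability above $0.95$.
\end{remark}

\subsection{A growing number of components}
\begin{theorem}[Exponential overestimation]\label{growing}
Let $r\to\infty$ at any rate. Then
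\begin{equation}\label{main}
\frac{\log\hat r}{\log\max\{r,\ \min(e^{\pi r/\sqrt2},\ p/\theta^3)\}}\to1\qquad\text{in probability}.
\end{equation}
If in addition $\log p=o(r)$, $r=o(p/\theta^3)$ and $\theta\ge p^{c}$ for some $c>0$, then
\begin{equation}\label{sharp}
\hat r=(1+o_P(1))\,\frac{2\pi^2\gamma^{3/2}}{3b}\Big(\frac r{T_*}\Big)^3p .
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{appC}. \end{proof}

\begin{remark}
Suppose that $\theta$ is bounded and $r\sim c\log p$. Then $\hat r=p^{\min(1,\,\pi c/\sqrt2)+o_P(1)}$. An example is a model with $r$ equal, uncorrelated groups of variables and correlation $\theta/(p/r-1)$ within each group, where $\theta>\sqrt{\gamma_\infty}$ is fixed.
\end{remark}

\subsection{Comparison with the upper-edge rule}
The upper-edge rule of \cite{DO,HSD} compares every eigenvalue with the first reference value. In our setting it returns $\tilde r=\hat N(q_1)$, where $q_1$ is the $(1-\alpha)$-quantile. Proposition \ref{prop} gives $r\le\tilde r\le r+N(q_1-p^{-1+2\ep})$ with overwhelming probability. By \ref{f2} and Lemma \ref{thresholds},
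\[
\liminf\PP(\tilde r=r)\ge1-\alpha
\]
under \ref{a1}--\ref{a3}, whether $r$ is fixed or growing. Thus the data determine $r$, and the overestimation is caused by comparing $\lambda_j$ with $q_j$.

\section{Discussion}\label{disc}
Parallel analysis makes two errors of opposite sign. It ignores the places taken by the true components, and it ignores the variance that they remove from the noise. It is consistent only when the second error is the larger one. This matters for interval estimation. If $r\to\infty$ with $r\le p^{1-c_0}$ and bounded strengths, then $\hat r/r\to\infty$ in probability. Every interval $[\hat r/C,\,C\hat r]$ with fixed $C$ then has limiting coverage zero.

Our results are asymptotic, and (\ref{main}) identifies only the leading term of $\log\hat r$. We have not treated non-Gaussian data, permutation reference values, Monte Carlo error in the $q_j$, or pervasive components with $T\asymp p$. We expect the same exponent for light-tailed data and for permutations, but we have not proved this.

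\appendix
\section{Proof of Proposition \ref{prop}}\label{appA}
We may assume that the variables have unit variances, so the sample covariance matrix is $S=\Sigma^{1/2}W\Sigma^{1/2}$. Put
\[
B=\Sigma^{-1}-I,\qquad E=\Sigma^{-1/2}\diag(S_{ii}-1)\Sigma^{-1/2}.
\]
The matrix $R-xI$ is congruent to $S-x\diag(S_{ii})$. Hence
\begin{equation}\label{congr}
\hat N(x)=n_+(W-xI-xB-xE).
\end{equation}

\begin{lemma}\label{Elemma}
$\|E\|\prec p^{-1/2}$ and $\max_{k,l}|v_k^\top Ev_l|\prec p^{-1}(1+T/\sqrt p)$.
\end{lemma}
\begin{proof}
Let $\xi_i$ and $\zeta_i$ be the $i^{th}$ columns of $\Sigma^{1/2}$ and $\Sigma^{-1/2}$. Then $\|\xi_i\|=1$ and $\|\zeta_i\|\lesssim1$. Let $\bar\mu=p^{-1}\tr W$. Since $np\bar\mu$ is chi-square with $np$ degrees of freedom, $\bar\mu-1\prec p^{-1}$. So we may replace $S_{ii}-1$ by $d_i=\xi_i^\top(W-\bar\mu I)\xi_i$. Condition on the eigenvalues, with $\mu_1\le b+1$. By \ref{f4}, $d_i\prec p^{-1/2}$, which proves the first claim.

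For the second, write the entry as $F(V)=\sum_id_ic_i$, where $c_i=(v_k^\top\zeta_i)(v_l^\top\zeta_i)\prec p^{-1}$. Differentiating the $c_i$ and the $d_i$ in turn gives
\[
\|\nabla F\|_F\lesssim\max_i|d_i|+\Big\|\sum_ic_i\xi_i\xi_i^\top\Big\|_F\le\max_i|d_i|+\|\Sigma\|_F\max_i|c_i| .
\]
As $\|\Sigma\|_F\le\sqrt p+2T$, this is $\prec p^{-1/2}(1+T/\sqrt p)$. It is also bounded by a fixed power of $p$. By \ref{f5}, $F-\E F\prec p^{-1}(1+T/\sqrt p)$.

If $k\ne l$, changing the signs of $v_k$ and of a third column shows that $\E F=0$. Now let $k=l$. The numbers $\E(\xi_i^\top v_j)^2(\zeta_i^\top v_k)^2$ are $O(p^{-2})$ and are equal for all $j\ne k$. Since $\sum_j(\mu_j-\bar\mu)=0$, we get $\E d_ic_i=O(p^{-2})$. Thus $\E F=O(p^{-1})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We treat one $x$, with bounds that are uniform in $x$. A union bound over a grid of mesh at most $p^{-2}$ and monotonicity then give the claim. All statements below hold with overwhelming probability, and all $o(\cdot)$ bounds are deterministic. Put
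\[
U=T+p^{2\ep},\qquad \eta=p^{-1-\ep/16}U,\qquad w=p^{-1+\ep/4}U,\qquad \nu=p^{-\ep/20},\qquad g_k=|\mu_k-x|+\eta .
\]
For small $\ep$, we have $p^{-1+\ep}\le\eta\le w\le p^{-\ep}$. By \ref{f1}, for all $u>0$,
\begin{equation}\label{count}
\#\{k:|\mu_k-x|\le u\}\le p^{\ep/100}+Cpu(p^{-\ep}+u)^{1/2}.
\end{equation}
Summing over dyadic distances gives
\begin{equation}\label{sums}
\sum_{|\mu_k-x|\le u}\frac1{g_k}\lesssim p\,(p^{-\ep/2}\log p+\sqrt u),\qquad
\sum_k\frac1{g_k}\lesssim p,\qquad
\sum_{|\mu_k-x|>w}\frac1{g_k^2}\lesssim\frac pw .
\end{equation}

\emph{Step 1: removing $E$.} We claim that the matrix with entries $v_k^\top Ev_l/\sqrt{g_kg_l}$ has norm $\prec p^{-\ep/16}$. If $T>p^{1/2+\ep/8}$, its norm is at most $\|E\|/\eta\prec p^{-\ep/16}$. Otherwise, consider the block in which both $|\mu_k-x|$ and $|\mu_l-x|$ exceed $p^{-\ep}$. It has norm at most $p^\ep\|E\|$. By Lemma \ref{Elemma} and (\ref{sums}), the remaining entries have Frobenius norm
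$\prec p^{-1+\ep/8}(p^{1-\ep/2}\,p)^{1/2}=p^{-\ep/8}$.
This proves the claim.

It follows that $\pm xE\preceq\nu\sum_kg_kv_kv_k^\top$. By (\ref{congr}), $\hat N(x)$ lies between the two values of $n_+(Z-xB)$, where
\[
Z=\sum_kz_kv_kv_k^\top,\qquad z_k=\mu_k-x\pm\nu g_k .
\]
Fix either sign.

\emph{Step 2: eigenvalues far from $x$.} Let $\Pi=\{k:|\mu_k-x|\le w\}$. Put $a_k=-1/z_k$ for $k\notin\Pi$ and $a_k=0$ for $k\in\Pi$. Let $A=\sum_ka_kv_kv_k^\top$ and $\bar a=p^{-1}\sum_ka_k$. Outside $\Pi$ we have $a_k=(1+O(\nu))/(x-\mu_k)$. For fixed $u$, the terms with $|\mu_k-x|\le u$ contribute $O(\sqrt u)+o(1)$ to $\bar a$, by (\ref{sums}). The other terms are governed by \ref{f1}. Letting $u\downarrow0$ gives
\[
\bar a=\int\frac{\rho(y)\,dy}{b-y}+\frac{(1-\gamma^{-1})_+}{b}+o(1)=\frac{1+\gamma^{-1/2}}{b}+o(1).
\]

Write $xB=M\Xi M$, where $M=(x|B|)^{1/2}$ and $\Xi$ is the sign of $B$, taken as $+1$ on its kernel. Then $\Xi$ has exactly $r$ negative eigenvalues, $\|M\|\lesssim1$, and $\tr M^2\lesssim T$. The vectors $y_k=Mv_k$ satisfy $\sum_ky_ky_k^\top=M^2$, and $\|y_k\|^2\prec U/p$ by \ref{f4}.

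The matrices $y_ky_k^\top$ are exchangeable and independent of the $a_j$. So we can condition on both, permute the former at random, and apply \ref{f6} to $A_{jk}=(a_j-\bar a)y_ky_k^\top$. By (\ref{sums}), both $K$ and $v$ in \ref{f6} are $\prec U/(pw)=p^{-\ep/4}$. Therefore $\|MAM-\bar aM^2\|=o(1)$, and
\[
Q:=\Xi+MAM=Q_0+o(1),\qquad Q_0=\Xi+(1+\gamma^{-1/2})|B| .
\]
The eigenvalues of $Q_0$ are $|t_k-1-\sqrt\gamma|/(\sqrt\gamma\,t_k)$. By \ref{a2}, they are bounded above and away from zero. Hence $Q$ is positive definite, and $Q^{-1}$ lies between $(1\pm o(1))Q_0^{-1}$.

\emph{Step 3: eigenvalues near $x$.} A subscript $\Pi$ denotes compression to the span of $\{v_k:k\in\Pi\}$. We count the positive eigenvalues of $\left(\begin{smallmatrix}Z&M\\M&\Xi\end{smallmatrix}\right)$ by Schur complements in two ways. One way eliminates $\Xi$. The other eliminates the $z_k$ with $k\notin\Pi$, and then $Q$. Since $n_+(Q)-n_+(\Xi)=r$, we obtain
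\begin{equation}\label{inertia}
n_+(Z-xB)=r+\#\{k\notin\Pi:z_k>0\}+n_+\big(Z_\Pi-(MQ^{-1}M)_\Pi\big).
\end{equation}
The deterministic matrix $MQ_0^{-1}M$ is positive semidefinite, with bounded norm and trace $xT_*$. By (\ref{count}), $|\Pi|\lesssim p^{-\ep/4}U$. Apply \ref{f4} with $u=C(|\Pi|+\log^2p)=o(U)$ on a $1/4$-net of the unit sphere of $\mathbb R^{\Pi}$. This gives $\|(MQ_0^{-1}M)_\Pi-sI\|=o(U/p)$. The same then holds with $Q$ in place of $Q_0$.

Outside $\Pi$ we have $|z_k|\ge w/2\gg U/p$. So the right side of (\ref{inertia}) lies between the two numbers $r+\#\{k:z_k>s\pm o(U/p)\}$. Finally, $z_k$ is an increasing function of $\mu_k-x$, and the two differ by $o(U/p)$ when $\mu_k-x=O(U/p)$. The proposition follows.
\end{proof}

\section{Proof of Theorem \ref{extreme}}\label{appB}
Exchanging $n$ and $p$ only rescales the nonzero eigenvalues, so we assume $p<n$. The eigenvalue density is proportional to
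\begin{equation}\label{density}
\prod_{i<j}|\mu_i-\mu_j|\prod_i\mu_i^{(n-p-1)/2}e^{-n\mu_i/2}.
\end{equation}
Let $h(z)=\sqrt{(z-a)(z-b)}$, with $h(z)\sim z$ at infinity. Put
\[
G(z)=\sum_i\frac1{z-\mu_i},\qquad G_0(z)=p\int\frac{\rho(y)\,dy}{z-y}=\frac{n(z-1+\gamma-h)}{2z},\qquad \Delta=G-G_0,
\]
\[
\mathcal Q=zG^2+(n-p-nz)G+np=\Delta\,(z\Delta-nh).
\]
We integrate by parts in (\ref{density}) against the vector field $\mu_i/(z-\mu_i)$. For smooth $\Phi$ that is bounded together with its gradient, this gives
\begin{equation}\label{loop}
\E\Big[\big(\mathcal Q-(zG)'\big)\Phi+2\sum_i\frac{\mu_i}{z-\mu_i}\,\partial_i\Phi\Big]=0 .
\end{equation}

\subsection{A local law with Gaussian tails}
Let $\mathcal D=\{x+iy:\ 0<y\le2,\ \operatorname{dist}(x,[1+\gamma,b])\le y\}$ and $D(z)=|\im z|\,|\Delta(z)|$. The next proof adapts \cite{BMP}.

\begin{lemma}\label{local}
There is $c>0$ such that $\E\exp(cD(z)^2)\le2$ for all $z\in\mathcal D$.
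\end{lemma}
\begin{proof}
Let $y=\im z$ and $Y=n|h|+|\Delta|$. On $\mathcal D$, the square root behavior of $\rho$ gives
\[
|z|\asymp1,\qquad |h|\asymp|z-b|^{1/2},\qquad |G_0|\lesssim n,\qquad -\im(zG_0)\asymp n|h|.
\]
Write $\mathcal Q=z\Delta(G-G_1)$, where $G_1=G_0+nh/z=np/(zG_0)$. Since $\im G<0$ and $\im G_1\gtrsim n|h|$, we have $|G-G_1|\gtrsim n|h|$. Also $|G-G_1|\ge|\Delta|-Cn|h|$. Hence $|\mathcal Q|\asymp|\Delta|Y$.

Next, $\sum_i\mu_i|z-\mu_i|^{-2}=-\im(zG)/y\lesssim Y/y$, and $\partial_i\mathcal Q=(2z\Delta-nh)(z-\mu_i)^{-2}$. Therefore
\[
|(zG)'|\lesssim Y/y,\qquad \sum_i\frac{\mu_i}{|z-\mu_i|}\,|\partial_i\mathcal Q|\lesssim Y^2/y^2 .
\]
Put $\ell=ny|h|$ and $P=y^2|\mathcal Q|\asymp D(\ell+D)$. For an integer $k\ge1$, take $\Phi=\mathcal Q^{k-1}\overline{\mathcal Q}^{\,k}$ in (\ref{loop}). Then
\[
\E P^{2k}\le\E\big[CP^{2k-1}(\ell+D)+CkP^{2k-2}(\ell+D)^2\big].
\]
If $D\ge C_1\sqrt k$ with $C_1$ large, the bracket is at most $P^{2k}/2$. Otherwise it is at most $(C_2\sqrt k(\ell+\sqrt k))^{2k}$. Thus $\|D(\ell+D)\|_{L^{2k}}\lesssim\sqrt k(\ell+\sqrt k)$. Markov's inequality gives $\PP(D>C_3\sqrt k)\le e^{-2k}$ for every $k$, which proves the lemma.
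\end{proof}

\subsection{Laplace transforms}
For $\im z>0$, let
\[
\varphi(z)=\frac1\pi\Big(\sum_i\arg(z-\mu_i)-p\int\arg(z-y)\rho(y)\,dy\Big).
\]
This is the Poisson integral of $N-m$, extended by zero to the negative axis. Let $z_0=(1+\sqrt{\gamma_\infty})^2+i$. Then $\varphi(z)-\varphi(z_0)=\pi^{-1}\im\int_{z_0}^z\Delta$, and $\varphi(z_0)=O_P(1)$ by \ref{f3}.

Define $\omega=\omega_z$ by $z=1+\gamma+\sqrt\gamma(\omega+\omega^{-1})$ and $|\omega|<1$. Put
\[
X(z)=\varphi(z)-\varphi(z_0)-\frac{\arg(1-\omega_z^2)-\arg(1-\omega_{z_0}^2)}{2\pi},\qquad
\Gamma_0(z,w)=\frac1{\pi^2}\log\Big|\frac{1-\omega_z\omega_w}{1-\omega_z\overline{\omega_w}}\Big|,
\]
\[
\Gamma(z,w)=\Gamma_0(z,w)-\Gamma_0(z,z_0)-\Gamma_0(z_0,w)+\Gamma_0(z_0,z_0).
\]
The last term of $X$ is deterministic, and at most $1/2$ in absolute value.

Let $\kappa\le\kappa_0$, where $\kappa_0$ is a small constant. Write $I_\kappa=[b-2\kappa,b-\kappa]$ and $L=\log(n\kappa^{3/2})$, so that $m\asymp e^L$ on $I_\kappa$. For $z,w\in I_\kappa+i(0,\kappa]$,
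\begin{equation}\label{cov}
\Gamma(z,w)=\frac1{\pi^2}\log\frac\kappa{|z-\bar w|}+g(z,w),\qquad |g|\lesssim1,\quad\|\nabla g\|\lesssim\kappa^{-1}.
\end{equation}
To see this, let $\psi_z=(1-\omega_z)/(1+\omega_z)=\sqrt{(z-b)/(z-a)}$. Then
\[
\pi^2\Gamma_0(z,w)=\log\frac{|\psi_z+\psi_w|}{|\psi_z+\overline{\psi_w}|}
=\log\frac{|\psi_z+\psi_w|\,|\psi_z-\overline{\psi_w}|\,|z-a|\,|w-a|}{(b-a)\,|z-\bar w|}.
\]
In the stated region, $\im\psi_z\asymp|\psi_z|\asymp\sqrt\kappa$ and $|\partial_z\psi_z|\lesssim\kappa^{-1/2}$. Also $\re\psi_{z_0}\asymp1$. These bounds give (\ref{cov}).

\begin{lemma}\label{laplace}
Let $z_1,\dots,z_k\in I_\kappa+i[\eta,\kappa]$, where $\ell:=n\sqrt\kappa\,\eta\ge L^{3/4}$. Let the $c_j$ be real with $\sum_j|c_j|\le A$. If $L\ge L_0(A)$, then
\[
\log\E\exp\Big(\sum_jc_jX(z_j)\Big)=\frac12\sum_{j,l}c_jc_l\,\Gamma(z_j,z_l)+O_A(L^{3/2}/\ell).
\]
\end{lemma}
\begin{proof}
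Let $F=\sum_jc_jX(z_j)$, which is bounded for each $p$. Let $\E_F$ denote expectation under the density $e^F/\E e^F$. The relative entropy of this law is $\mathcal K=\E_FF-\log\E e^F$. By Jensen's inequality, $\mathcal K\le\E_FF-\E F$. The entropy inequality and Lemma \ref{local} give
\begin{equation}\label{entropy}
\E_FD(z)^2\lesssim1+\mathcal K,\qquad z\in\mathcal D .
\end{equation}

In this proof only, set $c_0=-\sum_{j\ge1}c_j$. For a function $H$, write $H[z,w]=(H(z)-H(w))/(z-w)$ and
\[
\mathcal LH(z)=-H'(z)+\frac1{\pi i}\sum_{j=0}^kc_j\big(H[z,z_j]-H[z,\bar z_j]\big).
\]
We have $\sum_i\mu_i/((z-\mu_i)(w-\mu_i))=-(zG)[z,w]$. So (\ref{loop}) with $\Phi=e^F$ reads
\begin{equation}\label{tilted}
nh\,\E_F\Delta=\mathcal L(zG_0)+\E_F\big[z\Delta^2+\mathcal L(z\Delta)\big].
\end{equation}
From $zG_0=n(\gamma+\sqrt\gamma\,\omega_z)$ and $\partial_z\omega_z=-\omega_z/h$, we get $(zG_0)[z,w]=-nh(z)\,\partial_z\log(1-\omega_z\omega_w)$. Hence
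\begin{equation}\label{mainterm}
\frac{\mathcal L(zG_0)}{nh}=\partial_z\Big[\frac12\log(1-\omega_z^2)+\frac i\pi\sum_{j=0}^kc_j\log\frac{1-\omega_z\omega_{z_j}}{1-\omega_z\overline{\omega_{z_j}}}\Big].
\end{equation}

Join $z_0$ to $z_l$ by a horizontal segment followed by a vertical one. Let $z$ be on this path, let $y=\im z\ge\eta$, and let $w$ be one of the $z_j$ or $\bar z_j$. If $|z-w|\ge y/4$, then $|z-w|\gtrsim y+|\im w|$, and so $|(z\Delta)[z,w]|\lesssim(D(z)+D(w))/(y\eta)$. If $|z-w|<y/4$, we use Cauchy's formula on the circle of radius $y/2$ about $z$, which lies in $\mathcal D$. We treat $(z\Delta)'$ in the same way. By (\ref{entropy}), the last term in (\ref{tilted}) is
\[
O\big((1+\mathcal K)y^{-2}+(1+\mathcal K)^{1/2}(y\eta)^{-1}\big).
\]
Now divide (\ref{tilted}) by $nh$, integrate along the path, and take imaginary parts. We have $|h|\asymp\sqrt{\kappa+y}$ and $\log(\kappa/\eta)\le L$. With (\ref{mainterm}), this yields
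\begin{equation}\label{mean}
\E_FX(z_l)=\sum_{j\ge1}c_j\Gamma(z_l,z_j)+O\Big(\frac{1+\mathcal K+L\sqrt{1+\mathcal K}}\ell\Big).
\end{equation}
The case $F=0$ gives $\E X(z_l)=O(L/\ell)$. Since $\Gamma(z_l,z_j)=O(L)$, we deduce
\[
\mathcal K\le\E_FF-\E F\lesssim L+L^{-3/4}(1+\mathcal K)+L^{1/4}\sqrt{1+\mathcal K}.
\]
For large $L$ this forces $\mathcal K\lesssim L$. So the error in (\ref{mean}) is $O(L^{3/2}/\ell)$. Apply (\ref{mean}) to $tF$, and integrate $\frac d{dt}\log\E e^{tF}=\E_{tF}F$ over $0\le t\le1$.
\end{proof}

\subsection{The upper bound}
For $z=x+i\eta$ and real $\mu$, expanding the arctangent shows that
\[
\Big|\mathbf 1\{\mu>x\}-\frac{\arg(z-\mu)}\pi+\frac\eta\pi\re\frac1{z-\mu}\Big|\lesssim\frac{\eta^2}{|z-\mu|^2}.
\]
Let $x\in I_\kappa$, and choose $\eta$ so that $\ell=L^{3/4}$. Sum this inequality over the eigenvalues, and also integrate it against $p\rho$. We obtain
\[
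|N(x)-m(x)-\varphi(z)|\lesssim D(z)+\eta|\im G|+\eta|\im G_0|\lesssim D(z)+L^{3/4}.
\]
By Lemma \ref{local}, $\PP(D(z)>L^{3/4})\le2e^{-cL^{3/2}}$. By (\ref{cov}), $\Gamma(z,z)\le L/\pi^2+O(1)$. Fix $u>0$, and apply Chernoff's bound using Lemma \ref{laplace} with coefficient $\pm\pi^2u$. For large $L$,
\begin{equation}\label{tail}
\PP\big(|N(x)-m(x)-\varphi(z_0)|>uL\big)\le\exp\big(-\tfrac12\pi^2u^2L+O(L^{3/4})\big),\qquad x\in I_\kappa .
\end{equation}

Take $u>\sqrt2/\pi$. There are $O(e^L)$ points of $I_\kappa$ at which $m$ is an integer. By monotonicity, these points and the endpoints control $N-m$ on $I_\kappa$ up to an error of one. A union bound over them has probability at most $e^{-c_uL}$. As $\kappa$ runs through $\kappa_02^{-i}$, these bounds form a geometric series.

Define $x_1$ by $m(x_1)=\sqrt{\log J}$. We conclude that for each $u>\sqrt2/\pi$, with probability tending to one,
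\begin{equation}\label{envelope}
|N(x)-m(x)|\le u\log m(x)\qquad\text{for all }x\in[b-\kappa_0,x_1].
\end{equation}
For $x>x_1$, both $N(x)$ and $m(x)$ are then at most $2\sqrt{\log J}$. This proves that $\sup_{m(x)\le J}|N-m|\le(\sqrt2/\pi+o_P(1))\log J$.

\subsection{The lower bound}
We treat the infimum. Replacing $X$ by $-X$ treats the supremum. Choose $\kappa$ with $m(b-2\kappa)=J$, so that $L=\log J+O(1)$. Let $I'$ be the middle half of $I_\kappa$. Fix a large integer $d$, and put
\[
c=\sqrt2\,\pi,\qquad \epsilon=\frac1{2cd},\qquad \eta_k=\kappa e^{-kL/d},\qquad V_k=\frac{(k-3)L}{\pi^2d}.
\]
For $3\le k\le d-1$, let $Y_k(x)=X(x+i\eta_3)-X(x+i\eta_k)$, and let $Y=Y_{d-1}$.

At these heights $\ell\ge e^{L/d}$. By Lemma \ref{laplace}, joint Laplace transforms with bounded coefficients equal those of a centered Gaussian field with covariance $\Gamma$, up to a factor $1+o(1)$. By (\ref{cov}), the covariance that $\Gamma$ assigns to $Y_k(x)$ and $Y_l(x')$ is
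\begin{equation}\label{branch}
\frac1{\pi^2}\log^+\frac{\eta_3}{\max(|x-x'|,\eta_k,\eta_l)}+O(1).
\end{equation}
It is $o(1)$ when $|x-x'|\ge\eta_2$. The covariance of $X(x+i\eta_3)$ and $Y(x)$ is $O(1)$.

Let $\mathcal G_x$ be the event that $|X(x+i\eta_3)|\le\epsilon L$ and that $|Y_k(x)-cV_k|\le\epsilon L$ for all $k$. Put
\[
w_x=\frac{e^{cY(x)}}{\E e^{cY(x)}},\qquad \mathcal Z=\frac1{|I'|}\int_{I'}w_x\mathbf 1_{\mathcal G_x}\,dx .
\]
Under the density $w_x$, each of $X(x+i\eta_3)$ and $Y_k(x)-cV_k$ has Laplace transform at most $e^{Ct^2L+O(1)}$ for $|t|\le1$. Chernoff's bound therefore gives $\E\mathcal Z\to1$.

For $\E\mathcal Z^2$ we divide the pairs $(x,x')$ into three types.
\begin{enumerate}[label=(\roman*)]
\item If $|x-x'|\ge\eta_2$, then $\E w_xw_{x'}=1+o(1)$.
\item If $\eta_3<|x-x'|<\eta_2$, then $\E w_xw_{x'}=O(1)$. These pairs have relative measure $o(1)$.
\item Otherwise, let $k\le d-1$ be the largest index with $|x-x'|\le\eta_k$. Use the bound $\mathbf 1_{\mathcal G_x}\le\exp(-cY_k(x)+c^2V_k+c\epsilon L)$. By (\ref{branch}), $Y_k(x)$ has covariance $V_k+O(1)$ with itself, with $Y(x)$, and with $Y(x')$. The covariance of $Y(x)$ and $Y(x')$ is at most $V_{k+1}+O(1)$. Hence
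\[
\E w_xw_{x'}\mathbf 1_{\mathcal G_x}\lesssim\exp\big(c^2(V_{k+1}-V_k/2)+c\epsilon L\big)=e^{(k-1/2)L/d}.
\]
These pairs have relative measure $O(e^{-kL/d})$, so they contribute $o(1)$.
\end{enumerate}
Thus $\E\mathcal Z^2\le1+o(1)$, and so $\PP(\mathcal Z>0)\to1$. With probability tending to one, some $x\in I'$ therefore satisfies
\[
\varphi(x+i\eta_{d-1})\le-\big(\sqrt2/\pi-C/d\big)L .
\]

The left side is a Poisson average of $N-m$. By (\ref{envelope}) and the sentence after it, the part of this average from $[b-\kappa_0,\infty)\setminus I_\kappa$ is $O(L\eta_{d-1}/\kappa)=o(1)$. By \ref{f1}, the part from $(-\infty,b-\kappa_0)$ is $\prec\kappa\lesssim p^{-2\delta/3}$. Hence $\inf_{I_\kappa}(N-m)\le-(\sqrt2/\pi-C/d)L+o(1)$. Since $d$ is arbitrary, Theorem \ref{extreme} follows. \qed

\section{Proofs of the results on parallel analysis}\label{appC}
Given a small $\delta>0$, we apply Proposition \ref{prop} with $\ep$ much smaller than $\delta$, and write $e_0=p^{-1+2\ep}$. For large $p$,
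\begin{equation}\label{se}
s/2-e_0\le s-e\le s+e\le2s+e_0,\qquad s\asymp T/p .
\end{equation}
By (\ref{edge}), moving a point $x$ with $m(x)\lesssim p^{1-\delta}$ by $O(e_0)$ changes $m(x)$ by $o(1)$. Moreover, for $1\le J\lesssim p^{1-\delta}$,
\begin{align}
m(x)-m(x+2s)&\lesssim T(J/p)^{1/3}&&\text{if }m(x)\lesssim J,\label{driftup}\\
m(x)-m(x+s/2)&\gtrsim\min\{J,\ T(J/p)^{1/3}\}&&\text{if }m(x)\asymp J.\label{driftlow}
\end{align}

\begin{proof}[Proof of Lemma \ref{thresholds}]
Let $\Sigma=I$. By Proposition \ref{prop} and \ref{f1}, $|\lambda_j-\mu_j|\le e_0$ for all $j\le p^{1-\delta}$ with overwhelming probability. Here we also use the bound $\mu_1\le b+p^{-1/3}$, which holds with overwhelming probability by Gaussian concentration. The exceptional event has a negligible effect on means, because $\lambda_j\le p$ and $\E\mu_1^2=O(1)$.

The density of the ordered nonzero eigenvalues of $W$ is log-concave, by (\ref{density}). By Pr\'ekopa's theorem, so is the law of $\mu_j$. By Gr\"unbaum's inequality, its mean lies between its quantiles of levels $\exp(-1)$ and $1-\exp(-1)$. So, for either choice of reference values, $q_j$ is within $2e_0$ of a quantile of $\mu_j$ whose level stays in a compact subset of $(0,1)$.

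Fix $u>0$, and define $x_\pm$ by $m(x_\pm)=j\pm u\log j$. By (\ref{tail}) and the tightness of $\varphi(z_0)$, we have $\PP(\mu_j>x_+)\to1$ and $\PP(\mu_j>x_-)\to0$ as $j\to\infty$, uniformly over $j\le p^{1-\delta}$. Thus $|m(q_j)-j|\le u\log j+1$ for $j_0(u)\le j\le p^{1-\delta}$. For $j<j_0$ we have $0\le m(q_j)\le m(q_{j_0})$. This proves the second claim.

The first claim follows from \ref{f2} and $e_0=o(\sigma)$. Indeed, when log-concave laws converge weakly to a continuous law, their means and quantiles converge.
\end{proof}

\begin{proof}[Proof of Theorems \ref{fixed} and \ref{growing}]
Proposition \ref{prop} gives $\hat N(q_1)\ge r$. Since the $q_j$ decrease, $\hat r\ge r$ with overwhelming probability. In Steps 1--3, $J\to\infty$ is an integer sequence with $J\lesssim p^{1-\delta}$, and $H=(\sqrt2/\pi)\log J$. All claims in these steps hold with probability tending to one.

\emph{Step 1: if $r\le(1-\delta)H$, then $\hat r<J$.} By Theorem \ref{extreme}, there is $x$ with $m(x)\le J$ and $N(x)\le m(x)-(1-\delta/3)H$. Put $j=\lfloor m(x)-\delta H/3\rfloor$. Since $N(x)\ge0$, we have $1\le j\le J$. By Lemma \ref{thresholds}, $m(q_j-e_0)=j+o(H)<m(x)$, so $q_j-e_0>x$. Proposition \ref{prop} and (\ref{se}) now give
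\[
\hat N(q_j)\le r+N(x)\le m(x)-2\delta H/3<j .
\]

\emph{Step 2: if $J=\lceil K^{1+\delta}\rceil$ with $K=\max(r,p/\theta^3)$, then $\hat r<J$.} The minimum in (\ref{driftlow}) is at least $rK^{\delta/3}$. By Proposition \ref{prop}, Theorem \ref{extreme} and Lemma \ref{thresholds},
\[
\hat N(q_J)\le r+N(q_J+s/2-e_0)\le J+r+O(\log J)-c\,rK^{\delta/3}<J .
\]

\emph{Step 3: if $J\le\min(e^{\pi r/\sqrt2},p/\theta^3)^{1-\delta}$, then $\hat r\ge J$.} Here $H\le(1-\delta)r$ and $T(J/p)^{1/3}\le rJ^{-\delta/3}=o(r)$. By (\ref{driftup}) and the same three results, simultaneously for all $j\le J$,
\[
\hat N(q_j)\ge r+N(q_j+2s+e_0)\ge r+j-o(r)-(1+o(1))H\ge j .
\]

\emph{Proof of (\ref{main}).} We pass to subsequences to separate cases. Apply Step 1 with $J=\lceil\exp\{\pi r/(\sqrt2(1-\delta))\}\rceil$, and apply Step 2. If either value of $J$ exceeds $p^{1-\delta}$, use $\hat r\le p\le J^{1/(1-\delta)}$ instead. Since $\delta$ is arbitrary,
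\[
\log\hat r\le(1+o_P(1))\log\min\{e^{\pi r/\sqrt2},\ \max(r,p/\theta^3)\}.
\]
This is the upper bound in (\ref{main}), because $r\le e^{\pi r/\sqrt2}$. For the lower bound, use Step 3 when the largest $J$ allowed there exceeds $r$. Otherwise use $\hat r\ge r$.

\emph{Proof of (\ref{sharp}).} Let $J_*$ be the deterministic expression in (\ref{sharp}). Then $r\ll J_*\lesssim p^{1-3c}$, and $e=o(s)$ for small $\ep$. Uniformly for $j\le2J_*$, the difference $\hat N(q_j)-j$ lies between the two values
\[
r-\big[m(q_j)-m(q_j+s\pm e)\big]+O_P(\log p).
\]
The bracket is nondecreasing in $j$, because $\rho$ is nonincreasing near $b$. For $j\sim tJ_*$ with fixed $t>0$, we have $s/(b-q_j)\asymp r/J_*\to0$. So, by (\ref{edge}), the bracket is $(1+o(1))ps\rho(q_j)=(t^{1/3}+o(1))r$. Taking $t=1\pm\delta$ proves (\ref{sharp}).

\emph{Proof of Theorem \ref{fixed}.} Step 1 applies however slowly $J$ grows, so $\hat r$ is tight. For fixed $j$, Proposition \ref{prop} places the event $\{\lambda_{r+j}>q_{r+j}\}$ between the events $\{\mu_j>q_{r+j}+s\pm e\}$. If $s/\sigma\to\tau<\infty$, then $e=o(\sigma)$. So \ref{f2} and Lemma \ref{thresholds} give
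\[
\PP(\hat r\ge r+k)\to\PP(\chi_j>u_{r+j}+\tau\text{ for }j=1,\dots,k).
\]
Tightness shows that $K_{r,\tau}$ is finite, and $F_1<1$ everywhere. This proves (i). If $s/\sigma\to\infty$, then $\PP(\hat r>r)\le\PP(\mu_1>q_{r+1}+s/2-e_0)+o(1)\to0$. Since $s/\sigma\asymp T/p^{1/3}$, part (ii) follows by applying (i) along subsequences.
\end{proof}

\end{document}
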